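# A Counting Proof of the Graphtron Mistake Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the *graphtron*, an online rule of Pelckmans and Suykens for predicting the node labels of a weighted graph. Their main result says that the degrees in the subgraph of mistaken nodes add up to at most four times the cut of the true labeling. We (a) prove this in full generality by counting each edge at its later endpoint, with no matrices or auxiliary results, and (b) read off from the count exactly when equality holds. The count is the classical one for greedy maximum cut.

## 1. Introduction

In online prediction over a graph, an adversary names one node at a time, and a learner guesses its label before being told the truth. One hopes to control the errors by the weight of the edges joining differently labeled nodes. Herbster and Pontil (2007) obtained such a guarantee for a perceptron built on the pseudo-inverse of the graph Laplacian. Pelckmans and Suykens (2008) proposed the cheaper graphtron, which takes a vote among the neighbors on which it has already erred. Although the rule is combinatorial, the proof of their mistake bound compares quadratic forms of two Laplacians. It is the only earlier proof known to us. Fakcharoenphol and Kijsirikul (2008) remarked on this reliance on the Laplacian and gave a combinatorial analysis, but of a different algorithm, based on routing, and with a different bound.

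Here we keep the algorithm and the bound, and simplify the proof. The observation is that a mistaken node joins a label class to which it is tied no more heavily than to the other class, among the earlier mistakes. This is how the greedy maximum cut algorithm of Sahni and Gonzalez (1976) places its nodes, and a greedy cut is well known to contain at least half of the total weight. The counting below is the standard proof of that fact, written out in full. Our contribution is to notice that the mistake bound needs nothing more.

Throughout, $\mathcal G$ is an undirected graph on the nodes $1,\dots,n$, with weights $a_{ij}=a_{ji}\ge 0$ and $a_{ii}=0$. Its edges are the unordered pairs of positive weight. The *cut* of a labeling $y\in\{-1,1\}^n$ is

$$
\operatorname{cut}(y)=\sum_{i<j:\ y_i\ne y_j}a_{ij}. \tag{1}
$$

Each edge is counted once, so (1) is the quantity written as $\frac14y^T\mathbf Ly$ in the original proof.

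## 2. Graphtron Algorithm

Let $y^*$ be the true labeling. Algorithm 1 recalls the learning rule, in which a tied vote counts as a mistake. The queries may be chosen adaptively, may repeat, and need not cover the graph.

> **Algorithm 1** Graphtron (Pelckmans & Suykens, 2008)
>
> Start with the set $M=\emptyset$. In each round:
>
> 1. Receive a node $i$.
> 2. Compute the vote $v=\sum_{j\in M}a_{ij}y_j^*$ and predict its sign.
> 3. Receive $y_i^*$. If $y_i^*v\le 0$, the round is a mistake, and $M$ is replaced by $M\cup\{i\}$.

The guarantee is stated in terms of the edges among the stored nodes.

**Definition 1 (Mistake Subgraph)** *Stop the algorithm after any number of rounds. The mistake subgraph $\mathcal G_M$ is the subgraph of $\mathcal G$ induced by the resulting set $M$. The degree of $i\in M$ in this subgraph is $d_{M,i}=\sum_{j\in M}a_{ij}$.*

We can now state and prove the main result of Pelckmans and Suykens (2008, Lemma 1).

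**Lemma 1 (Mistake Bound)** *For every graph, every labeling $y^*$ and every sequence of queries,*

$$
\sum_{i\in M}d_{M,i}\le 4\operatorname{cut}(y^*).
$$

*Proof:* For $i\in M$, consider the edges from $i$ to nodes that entered $M$ before it. Let $c_i$ be the total weight of those that are cut by $y^*$, and $s_i$ the total weight of the others. In the round when $i$ entered $M$, we had $s_i-c_i=y_i^*v\le0$. Each edge of $\mathcal G_M$ is considered exactly once, at its later endpoint, and contributes its weight to two degrees. Hence

$$
\sum_{i\in M}d_{M,i}\;=\;2\sum_{i\in M}(s_i+c_i)\;\le\;4\sum_{i\in M}c_i\;\le\;4\operatorname{cut}(y^*). \tag{2}
$$

□

The two inequalities in (2) also settle when the bound is attained. The first is an equality exactly when every node of $M$ entered on a tied vote. The second is an equality exactly when every cut edge of $\mathcal G$ has both endpoints in $M$.

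For example, take the path $1-2-3$ with unit weights and labels $(+1,+1,-1)$, and query the nodes in the order $1,3,2$. All three votes are ties, the degrees sum to $4$, and the cut is $1$. The constant $4$ therefore cannot be lowered. This path is also the mistake subgraph in the tight example of Pelckmans and Suykens, which consists of two cliques joined by an edge.

## 3. Discussion

We close with three remarks on the argument.

1. The original proof splits the label vector into mistaken and remaining parts, the adjacency matrix into triangular parts, and the degree matrix into contributions from inside and outside $M$. It bounds a quadratic form of the Laplacian of $\mathcal G$, and then passes to the Laplacian of $\mathcal G_M$ by subtracting the outside degrees. Its key sign inequality is the sum of our inequalities $s_i\le c_i$, so both proofs rest on the same property of the algorithm. Applying that property directly to the edge weights removes all three decompositions and both Laplacians. The edges leaving $M$ are never introduced, so they need not be cancelled.

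2. The count does not depend on encoding labels as signs. Suppose there are any number $k\ge2$ of labels, and the learner predicts by weighted plurality over $M$, with ties for first place counted as mistakes. When $i$ enters $M$, some wrong label has weight at least $s_i$, while all wrong labels together have weight $c_i$. Thus $s_i\le c_i$, and (2) holds unchanged, with a constant independent of $k$.

3. Like the original statement, Lemma 1 controls the weight of the edges among mistaken nodes, and need not give a useful bound on the number of mistakes. As Fakcharoenphol and Kijsirikul (2008) point out, querying every other node of a path forces linearly many mistakes even when the cut is $1$. Bounds on $|M|$ follow when induced subgraphs are dense. On a complete graph with unit weights, for instance, one recovers the bound $|M|(|M|-1)\le4\operatorname{cut}(y^*)$ of Pelckmans and Suykens.
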